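# Connectivity from Eigenvalue Maps: Recovering Small-World Networks from Marginal Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigen-adjusted functional principal component analysis summarizes the curves at each spatial location by a sequence of eigenvalues. These summaries have been used to study brain connectivity, although they involve no covariance between different locations. We determine, in a Gaussian network model, how many curves are needed to recover the connections from them. The model has $N$ locations, a Kronecker-sum precision, nonnegative couplings of bounded degree and independent random location effects. Short-range connections lie in a known graph of polynomial growth, and long-range connections have strengths bounded below. A location is regular if, in a ball around it, no long-range connection lies on a cycle and every location has a long-range connection and a second strong connection. Suppose that 90% of the locations are regular. Then $\exp\{C\sqrt{\log N\log\log N}\}$ curves per location suffice to find the long-range neighbors of every regular location exactly, and to estimate all its connection strengths. Two noisy measurements per curve are enough, and no two locations need ever be recorded together. A lower bound shows that only the constant $C$ can be improved, even for completely observed curves. The estimator runs in quasi-polynomial time, and in polynomial time if $N^\eta$ curves are available for a fixed $\eta>0$.

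## 1 INTRODUCTION

Functional principal component analysis (FPCA) describes a random curve through the eigenfunctions and eigenvalues of its covariance. When the curves are indexed by a covariate $z$, the eigen-adjusted model of Jiang, Lila, Aston and Wang (2022) keeps the eigenfunctions fixed and lets the eigenvalues $\lambda_k(z)$ vary, in the spirit of Flury (1984). Its motivation is functional connectivity. Taking $z$ to be a position on the cortex, Jiang et al. clustered the vectors $(\lambda_k(z))_k$ and obtained regions compatible with the networks that Yeo et al. (2011) had found from correlations between positions.

This finding raises a basic question. The eigenvalues at $z$ depend only on the marginal law of the curve at $z$, whereas connectivity is a property of the joint law. Without a model, the marginals do not determine it. In a network, however, each location alters the spectra of its neighbors. We ask whether these alterations reveal which locations are connected, and whether they can be read from a sample that is small relative to the network.

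Earlier work is mainly of two kinds. The first uses joint observations. It includes functional graphical models (Qiao, Guo and James, 2019; Zapata, Oh and Petersen, 2022), Kronecker-sum precision models (Kalaitzis et al., 2013) and reconstruction from cross-spectra (Shahrampour and Preciado, 2013). For Gaussian vectors with bounded degree and partial correlations bounded below, order $\log N$ joint observations suffice (Misra, Vuffray and Lokhov, 2020). Methods for partial recordings allow some pairs to be unobserved, but use the covariances within the recorded groups (Turaga et al., 2013; Vinci, Dasarathy and Allen, 2019).

The second kind proves uniqueness from exact spectral data. A graph with irreducible characteristic polynomial is determined by the diagonal of its resolvent (Tutte, 1979; Godsil and McKay, 1981). Related results concern the diagonal of a heat kernel (Sun, Ovsjanikov and Guibas, 2009) and eigenfunction values on a subset of vertices (Blåsten et al., 2021). These are the closest results to ours, but they use the complete spectrum of the network and give no sample size. A different approach to graphical modeling from marginal information, through optimal transport, is taken by Naepels, Freulon and Panaretos (2026).

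We find the order of the logarithm of the required sample size for a class of small-world networks. The networks are Gaussian, with a Kronecker-sum precision, nonnegative couplings of bounded degree and random location effects. The possible short-range connections are known, and 90% of the locations are regular in the sense of Section 2.1. The long-range connections, all strengths, the location effects, the temporal spectrum and the eigenfunctions are unknown. The number $n^*$ of curves per location needed to recover the long-range connections of the regular locations, when different locations may be recorded on different subjects, satisfies
$$
\log n^*\asymp\sqrt{\log N\,\log\log N}.
$$
Thus $n^*$ grows more slowly than any power of $N$ and faster than any power of $\log N$. Only the first $O(\sqrt{\log N/\log\log N})$ eigenvalues at each location are used.

The estimator corrects the inverse eigenvalues by a term computed from a candidate network. For the true network, the corrected table is additive in location and component. The correction is a Gaussian instance of the expansions of Plefka (1982) and Georges and Yedidia (1991). The cancellation that makes it local is classical in virial expansions, and we include a short proof. Our main argument shows that a wrong candidate must satisfy many nearly independent equations in the location effects, more than its free parameters can absorb. Using randomness to assemble a graph from local information is also the theme of Mossel and Ross (2019), who observe the neighborhoods themselves.

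Section 2 describes the model. Section 3 gives the estimator, its guarantee and the lower bound, and Section 4 discusses limitations. The assumptions are collected in Appendix A and the proofs in Appendix B.

## 2 EIGEN-ADJUSTED FPCA ON A NETWORK

Let $\mathcal Z$ be a set of $N$ locations. The connection strengths form a symmetric nonnegative matrix $W$ with zero diagonal. Given location effects $d=(d_z)$, put $L=\operatorname{Diag}(d)-W$. For $t\in[0,1]$, let
$$
X(t,z)=\sum_{k\ge1}A_k(z)\phi_k(t),\qquad
\{A_k(z)\}_{z\in\mathcal Z}\sim\mathcal N\{0,(\omega_kI+L)^{-1}\},\tag{2.1}
$$
independently over $k$. Here the $\phi_k$ are orthonormal and $0<\omega_1<\omega_2<\cdots$.

The precision of $X$ is the Kronecker sum of a temporal operator and $L$. For example, $\phi_k(t)=\sqrt2\sin(\pi kt)$ and $\omega_k=\pi^2k^2$ give the Gaussian field with energy $\frac12\int\{\|X'(t)\|_2^2+X(t)^TLX(t)\}\,dt$. The curves at $u$ and $v$ are conditionally independent given the other curves exactly when $W_{uv}=0$.

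The covariance at a single location has the eigen-adjusted form
$$
\Gamma(s,t,z)=\sum_{k\ge1}\lambda_k(z)\phi_k(s)\phi_k(t),\qquad
\lambda_k(z)=\{(\omega_kI+L)^{-1}\}_{zz}.\tag{2.2}
$$
We write $\lambda_k$ for the vector $\{\lambda_k(z)\}_z$, the $k$th eigenvalue map.

The matrix $W$ is fixed. The effects $d_z$ are drawn once, independently and with bounded densities, and are shared by all subjects. Some heterogeneity is necessary: if $d$ is constant, all equally weighted Hamiltonian cycles on $\mathcal Z$ have the same eigenvalue maps.

Throughout, $c$ and $C$ are positive constants that depend only on the constants in Appendix A. They may change from line to line.

### 2.1 Short-Range and Long-Range Connections

The positions of the locations determine a known graph $H$ of nearby pairs, such as a cortical mesh. Its balls of radius $s$ contain $O\{(1+s)^p\}$ points. The empty graph is allowed, with $p=0$.

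Let $G$ be the graph of nonzero entries of $W$, and let $\bar G=G\cup H$. Edges of $H$ are *short-range*, and their unknown strengths lie in $[0,w_1]$. The other edges of $G$ are *long-range*. Their endpoints are unknown and their strengths lie in $[w_0,w_1]$. An edge is *strong* if its strength is at least $w_0$. Distances are taken in $\bar G$ unless stated otherwise.

**Definition 2.1.** A location $z$ is *$g$-regular* if:

1. in the subgraph of $\bar G$ induced on the ball of radius $g$ around $z$, no cycle contains a long-range edge;
2. every location in this ball has, in the full network, a long-range edge and at least one other strong edge.

Cycles of short-range edges are unrestricted. When $H$ is empty, every location of a graph with minimum degree at least two and girth greater than $2g+1$ is $g$-regular. Lattices with random long-range edges, as in Bollobás and Chung (1988), give further examples.

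**Lemma 2.1.** *Let $H$ have bounded degree, and let $\mathcal C$ be a uniformly random Hamiltonian cycle on $\mathcal Z$. Take the edges of $\mathcal C\setminus H$ as the long-range edges, and let $1\le g\le c\log N$. With probability at least $1-10N^{-1/2}$, at least $0.9N$ locations are $g$-regular and meet no edge of $\mathcal C\cap H$. The same holds for a uniformly random perfect matching, provided that every location has a strong short-range edge.*

## 3 ESTIMATION

At each location we observe $n$ independent curves, each at two random times:
$$
Y_{ij}(z)=X_i\{t_{ij}(z),z\}+\varepsilon_{ij}(z),\qquad i=1,\dots,n,\quad j=1,2.
$$
The samples at different locations may be dependent or independent. We first estimate the eigenvalues, separately at each location. We then fit small networks to them and combine the fits.

### 3.1 Location-Specific Eigenvalues

Split the curves at $z$ into $\lceil16\log N\rceil$ batches of equal size $n'$. Let $\chi(t)$ be the vector of $L^2$-normalized indicators of $\lceil n'^{1/4}\rceil$ equal subintervals of $[0,1]$. In each batch, average the matrices $Y_{i1}Y_{i2}\chi(t_{i1})\chi(t_{i2})^T$ and symmetrize. List the positive eigenvalues in decreasing order, followed by zeros. Let $\hat\lambda_k(z)$ be the median, over batches, of the $k$th entry.

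**Lemma 3.1.** *Assume A.1–A.4. If $0<\delta\le1/2$ and $n\ge\delta^{-C}\log N$, then with probability at least $1-1/N$,*
$$
\sup_{k,z}|\hat\lambda_k(z)-\lambda_k(z)|\le\delta^2.\tag{3.1}
$$

The data enter the rest of the analysis only through (3.1).

### 3.2 An Additive Identity

Without connections, $1/\lambda_k(v)=\omega_k+d_v$. The next lemma constructs the correction that restores this identity in a network. Write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the maximum absolute row sum of a matrix. Put $b=2\Delta w_1$ and $\rho=1/(16b)$, where $\Delta$ bounds the degrees of $\bar G$.

**Lemma 3.2.** *Let $U$ be real and symmetric, with zero diagonal and $\|U\|\le b$. Let $\lambda\in\mathbb C^N$ satisfy $|\lambda|\le\rho$, and put $\Lambda=\operatorname{Diag}(\lambda)$.*

*(a) The equation*
$$
\sigma=\operatorname{diag}\sum_{l\ge1}V(\Lambda V)^l,\qquad V=U-\operatorname{Diag}(\sigma),\tag{3.2}
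$$
*has exactly one solution $\sigma=\Sigma(U,\lambda)$ with $|\sigma|\le b$. It is Lipschitz in $(U,\lambda)$ with constant $C$, and holomorphic in $\lambda$ for $|\lambda|<\rho$.*

*(b) For $|\lambda|<\rho$ we have $\Sigma_v=\sum_{l\ge1}P_{lv}$, where $|P_{lv}|\le b(|\lambda|/\rho)^l$ and $P_{1v}=\sum_uU_{vu}^2\lambda_u$. Each $P_{lv}$ is a fixed linear combination of the monomials*
$$
U_{vv_1}U_{v_1v_2}\cdots U_{v_lv}\,\lambda_{v_1}\cdots\lambda_{v_l}
$$
*of closed walks from $v$. Only walks whose edge set is a single edge or a 2-connected graph occur.*

*(c) Under A.1 and A.2, if $\omega_k\ge16b$, then*
$$
1/\lambda_k(v)+\Sigma_v(W,\lambda_k)=\omega_k+d_v\qquad(v\in\mathcal Z).\tag{3.3}
$$

### 3.3 Connections and Their Strengths

The estimator has one tuning parameter, an integer $r$. With a sufficiently large constant $C_1\ge1$, set
$$
R=2r+2,\quad q=2p+1,\quad J=4^{q+1}r,\quad
K=\lceil\max(J,N^{C_1/r^2})\rceil,\quad \delta=K^{-5aJ},
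$$
where $\omega_k\asymp k^a$. We use the components $k\in\mathcal K=\{K+1,\dots,K+J\}$. If some $\hat\lambda_k(z)$ with $k\in\mathcal K$ lies outside $(0,\rho]$, we return $\hat W=0$.

Fix three *centers* $z_0,z_1,z_2$, and write $Z=\{z_0,z_1,z_2\}$. The first is the location of interest, and the other two serve to eliminate the unknown $\omega_k$. Let $Q_j$ be the set of locations within $H$-distance $jR$ of $Z$. Put $Q=Q_q$, and let $Q^+$ be the set within $H$-distance $qR+6J$ of $Z$.

A *template* is a symmetric matrix $U$ supported on edges of two types:

- edges of $H$ inside $Q^+$, with weights in $[0,w_1]$;
- *pendant* edges, each with an inner end in $Q$, an outer end outside $Q^+$ and a weight in $[w_0,w_1]$.

Each inner end may have at most $\Delta$ pendant edges, and each outer end at most one. Thus $\|U\|\le b$. The *grid of mesh $\tau$* is $(\tau\mathbb Z\cap[0,w_1])\cup\{w_0\}$. Rounding the weights of a template down to a grid gives another template.

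We say that $U$ *fits* if the table $\hat\Phi_k(v)=1/\hat\lambda_k(v)+\Sigma_v(U,\hat\lambda_k)$ is nearly additive:
$$
|\hat\Phi_k(v)-\hat\Phi_{k'}(v)-\hat\Phi_k(v')+\hat\Phi_{k'}(v')|\le4\delta
\qquad(v,v'\in Q;\ k,k'\in\mathcal K).\tag{3.4}
$$
Among the fitting templates with weights on the grid of mesh $\delta^2$, select one that minimizes $\sum_uU_{z_0u}^2$. Select $U=0$ if none fits. Let $\hat W_{z_0u}$ be the median of the selected values $U_{z_0u}$ over all $N^2$ pairs $(z_1,z_2)$. Declare $u$ a long-range neighbor of $z_0$ if $\{z_0,u\}\notin H$ and $\hat W_{z_0u}>w_0/2$.

**Theorem 3.1.** *Assume A.1–A.4. There are constants $r_0,C_0,C_1,C$ such that the following holds whenever $r_0\le r\le\sqrt{\log N}$. Put $g=C_0r$. Suppose that at least $0.9N$ locations are $g$-regular and that*
$$
\log n\ge C\Big(r\log r+\frac{\log N}{r}\Big).\tag{3.5}
$$
*Then, with probability at least $1-2/N$ over $d$ and the data, every $g$-regular location $z$ has its long-range neighbors recovered exactly and satisfies*
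$$
\max_u|\hat W_{zu}-W_{zu}|\le N^{-1/r}.
$$
*Given the estimated eigenvalues, the computation takes $N^{O(r^p)}$ arithmetic operations.*

Two choices of $r$ are of particular interest.

**Corollary 3.1.** *Assume A.1–A.4, let $N$ be sufficiently large, and suppose that at least $0.9N$ locations are $g$-regular.*

*(a) If $g\ge C\sqrt{\log N/\log\log N}$, then the conclusion of Theorem 3.1 holds, with $r\asymp\sqrt{\log N/\log\log N}$, as soon as*
$$
n\ge\exp\{C\sqrt{\log N\log\log N}\}.
$$
*Only the first $O(r)$ eigenvalue maps are used. The running time is quasi-polynomial, and it is polynomial if $p=0$.*

*(b) For each $\eta>0$ there are constants $r$ and $g_\eta$ such that, if $g\ge g_\eta$ and $n\ge N^\eta$, the conclusion holds with a polynomial running time.*

**Remark 3.1.** The estimator need not know which locations are regular. If all are, it recovers the whole matrix $W$ to the stated accuracy.

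### 3.4 Optimality

The next result applies to every use of the marginal data, whether or not it passes through eigenvalues.

**Theorem 3.2.** *Let $H$ have maximum degree at most $\Delta-2$. Fix and reveal the short-range strengths in $[0,w_1]$, the effects $d_z\in[\Delta w_1,M]$, and sequences $\omega_k,\phi_k$ satisfying A.3. Let $\mathcal C$ be a uniformly random Hamiltonian cycle, and let the long-range edges be those of $\mathcal C\setminus H$, with strength $w_0$. Observe $n\ge16$ complete, noise-free curves at each location, independently across locations. For large $N$, every estimator satisfies*
$$
\Pr\{\text{both neighbors in }\mathcal C\text{ are identified at }N/4\text{ or more locations}\}
\le\frac{C(\log n)^2}{\log N\,\log\log n}.
$$

For given $H$ and $g$, consider all models that satisfy A.1–A.4 and have at least $0.9N$ locations that are $g$-regular. Let $n^*$ be the least $n$ for which some estimator, in each of these models, finds the long-range neighbors of all $g$-regular locations with probability at least $1/2$.

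**Corollary 3.2.** *Let $H$ satisfy the growth bound in A.1 and have maximum degree at most $\Delta-2$. If $C\sqrt{\log N/\log\log N}\le g\le c\log N$, then, as $N\to\infty$,*
$$
\log n^*\asymp\sqrt{\log N\,\log\log N}.
$$

**Remark 3.2.** The rate has a simple explanation. The curves at one location carry at most order $(\log n)^2/\log\log n$ bits about the network, while naming one neighbor takes order $\log N$ bits. Theorem 3.1 shows that recovery is possible once the first quantity exceeds a constant multiple of the second.

## 4 DISCUSSIONS

In the networks considered here, a few eigenvalue maps determine the individual long-range connections and the connection strengths at regular locations. This gives a theoretical basis for treating the output of eigen-adjusted FPCA as information about connectivity. It also measures the cost of never recording two locations together.

The results have limitations. The constants are large, and we make no claim about sample sizes typical of imaging studies. We have not analyzed the clustering procedure of Jiang et al. (2022). Our estimator uses the variation of the eigenvalues between neighboring locations, so it does not smooth across them. The Kronecker-sum structure is used in an essential way.

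Two questions remain open. The first is whether the rate persists when many locations have no long-range connection. The second is whether it can be attained in polynomial time when $p\ge1$.

## APPENDIX A: ASSUMPTIONS

The constants are integers $\Delta\ge2$ and $p\ge0$, and real numbers $a>1$, $0<w_0\le\min(1,w_1)$ and $M\ge\max(10,\Delta w_1+1)$. They are known and do not depend on $N$.

**A.1** Every $H$-ball of radius $s$ has at most $M(1+s)^p$ points, and $\bar G$ has maximum degree at most $\Delta$. All strengths lie in $[0,w_1]$, and long-range strengths are at least $w_0$.

**A.2** The $d_z$ are independent, with densities bounded by $M$ and supported in $[0,M]$. The matrix $L$ is almost surely nonnegative definite. This holds, for example, if $d_z\ge\sum_uW_{zu}$ for all $z$.

**A.3** For all $k$, we have $k^a/M\le\omega_k\le Mk^a$ and $\omega_{k+1}-\omega_k\ge1/M$. The function $\phi_k$ is bounded by $M$ and has Lipschitz constant at most $Mk$.

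**A.4** Given $d$, the curves at a location $z$ are independent, with the law of $X(\cdot,z)$ in (2.1). The times are uniform on $[0,1]$, and the errors are centered with variance at most $M$. Within a location, all curves, times and errors are independent.

## APPENDIX B: PROOFS

### B.1 Proof of Lemma 2.1

Any $s\le N/2$ specified edges all belong to the random Hamiltonian cycle with probability at most
$$
\frac{2^s(N-s-1)!}{(N-1)!}\le(4/N)^s.\tag{B.1}
$$
The bound $(4/N)^s$ also holds for a random matching when $s\le N/4$.

Regard $H+\mathcal C$ as a multigraph, in which two parallel edges form a cycle. If $z$ lacks one of the stated properties, its ball of radius $g+1$ contains a cycle through an edge of $\mathcal C$. Some fundamental cycle of a breadth-first tree of the ball then contains that edge, and it has length at most $2g+3$. Adding a shortest path from $z$ to this cycle gives a trail of length at most $3g+4$.

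Suppose that the trail has $s$ edges of $\mathcal C$. Each step in $H$ has at most $\Delta$ choices, and each step in $\mathcal C$ has at most $N$. The last step in $\mathcal C$ lies on the cycle, so its endpoint can instead be found by walking backwards in $H$ from the point where the cycle closes. There are therefore at most $C^gN^{s-1}$ such trails. Summing over $s$, the failure probability at $z$ is at most $C^g/N\le N^{-1/2}$. Markov's inequality finishes the proof. ∎

### B.2 Proof of Lemma 3.1

Put $\alpha=\min\{1,(a-1)/2\}$. Since $\lambda_k(z)\le Mk^{-a}$ and $\sum_kk^{-a}\min(1,kh)\le Ch^\alpha$, the kernel $\Gamma(\cdot,\cdot,z)$ is bounded and $\alpha$-Hölder, uniformly in $z$ and $d$.

With $\ell$ subintervals, the batch matrix is unbiased for the projection of this kernel on the step functions. Its total variance is at most $\ell^2E(Y_{i1}^2Y_{i2}^2)/n'\le C\ell^2/n'$. As an estimate of the covariance operator, it therefore has mean squared Hilbert–Schmidt error at most
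$$
C(\ell^{-2\alpha}+\ell^2/n')\le Cn'^{-\alpha/2}.
$$
The $\lambda_k(z)$ decrease in $k$. If $n'\ge C\delta^{-8/\alpha}$, the inequalities of Weyl and Markov show that a batch estimates all of them within $\delta^2$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the batches with probability at least $1-N^{-2}$. Take a union bound over $z$. ∎

### B.3 Proof of Lemma 3.2

(a) If $|\sigma|\le b$, then $\|V\|\le2b$ and $\|\Lambda V\|\le1/8$. The right side of (3.2) has norm at most $2b/7$. Its Lipschitz constant in $\sigma$ is at most $\sum_{l\ge1}(l+1)8^{-l}=15/49$, and it is also Lipschitz in $(U,\lambda)$. The contraction principle gives existence, uniqueness and the Lipschitz bound, with $|\Sigma|\le2b/7$. The solution is a uniform limit of iterates that are holomorphic in $\lambda$.

If no entry of $\lambda$ vanishes, then $(\Lambda^{-1}-V)^{-1}=\Lambda+\Lambda\sum_{l\ge0}V(\Lambda V)^l\Lambda$. So, for $|\sigma|\le b$, equation (3.2) is equivalent to
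$$
\operatorname{diag}\big[\{\Lambda^{-1}+\operatorname{Diag}(\sigma)-U\}^{-1}\big]=\lambda.\tag{B.2}
$$

(b) Let $P_{lv}$ be the homogeneous part of degree $l$ in $\lambda$. Its bound is Cauchy's estimate. Equation (3.2) expresses $P_{lv}$ through the parts of lower degree and gives the formula for $P_{1v}$. Substituting a monomial of $\sigma_u$ into (3.2) inserts a closed walk at $u$ into another closed walk. By induction, all monomials have the stated form.

It remains to exclude edge sets with a cut vertex $o$. Split such a set into two nonempty parts whose vertex sets $\mathcal V_1,\mathcal V_2$ meet only in $o$. Let $U=U_1+U_2$ be supported on these two parts. We claim that
$$
\Sigma(U,\lambda)=\Sigma(U_1,\lambda)+\Sigma(U_2,\lambda).\tag{B.3}
$$
It suffices to consider positive $\lambda$. The vector $\Sigma(U_i,\lambda)$ vanishes outside $\mathcal V_i$. Let $\Omega_i$ be the restriction of $\Lambda^{-1}+\operatorname{Diag}\Sigma(U_i,\lambda)-U_i$ to $\mathcal V_i$. Let $\Omega$ be the corresponding matrix on $\mathcal V_1\cup\mathcal V_2$, formed from $U$ and the right side of (B.3). All three matrices are strictly diagonally dominant.

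The Schur complement of $\Omega$ on $\mathcal V_1$ equals $\Omega_1$, except that
$$
1/(\Omega_2^{-1})_{oo}-1/\lambda_o
$$
is added to the entry $(o,o)$. This quantity is zero by (B.2). Hence $\Omega^{-1}$ has diagonal $\lambda$ on $\mathcal V_1$, and by symmetry on $\mathcal V_2$. The right side of (B.3) thus solves (B.2) and has norm at most $4b/7$. Uniqueness proves (B.3). Consequently no monomial supported on this edge set uses both parts.

(c) We have $0<\lambda_k(v)\le1/\omega_k\le\rho$. The vector $\sigma_v=\omega_k+d_v-1/\lambda_k(v)$ solves (B.2) with $U=W$. Since $L$ is nonnegative definite, the Schur complement formula gives $0\le\sigma_v\le\sum_uW_{vu}^2/\omega_k\le b$. ∎

### B.4 From a Fitting Template to Taylor Coefficients

In Sections B.4–B.6 we take $r_0$ large. Then $K\ge r_0$ and $N\ge e^{r_0^2}$ are also large. Put
$$
\theta_j=K^{-4^jr}\quad(0\le j\le q),\qquad M_1=2\Delta(\Delta+1).
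$$
Choose the integer $C_0$ so that $g=C_0r\ge qR+6J+2r(M_1+2)$.

Call a triple of centers *good* if they are $g$-regular and their mutual distances exceed $2g$. Their balls of radius $g$, which we call *zones*, are then disjoint. Every long-range edge inside a zone is a bridge of that zone.

Fix a good triple. The part of $Q^+$ in each zone is connected by short-range edges. Hence all long-range edges at $Q^+$ leave $Q^+$, and their outer ends are distinct. It follows that we obtain a template $W^\circ$ from $W$ by keeping the short-range edges inside $Q^+$ and the long-range edges at $Q$.

Define $\lambda(x)=\operatorname{diag}\{x(I+xL)^{-1}\}$, so that $\lambda_k=\lambda(x_k)$ with $x_k=1/\omega_k$. There is a constant $x_0\in(0,1)$ such that $\lambda(x)$ is holomorphic, with $|\lambda(x)|\le\rho/2$, on $|x|\le2x_0$. For a template $U$, put
$$
e_{vu}=(W^\circ_{vu})^2-U_{vu}^2,\qquad
E_v(x)=\Sigma_v\{W^\circ,\lambda(x)\}-\Sigma_v\{U,\lambda(x)\}.
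$$
We write $[x^l]f$ for the $l$th Taylor coefficient of $f$ at zero.

**Lemma B.1.** *On the event (3.1), some grid template fits, and the selected template satisfies*
$$
|[x^l](E_v-E_{v'})|\le\theta_q\qquad(v,v'\in Q,\ 1\le l\le R),\tag{B.4}
$$
$$
\sum_ue_{vu}\ge-\theta_q\qquad(v\in Q).\tag{B.5}
$$

*Proof.* Let $v\in Q$ and $l\le6J$. A walk contributing to $P_{lv}(W,\cdot)$ stays in the zone of $v$. If its edge set is 2-connected, it has no long-range edge and so lies in $Q^+$. Otherwise its edge set is one edge at $v$. Thus $P_{lv}(W,\cdot)=P_{lv}(W^\circ,\cdot)$. By Lemma 3.2, for $k\in\mathcal K$,
$$
|1/\lambda_k(v)+\Sigma_v(W^\circ,\lambda_k)-\omega_k-d_v|
\le4b(MK^{-a}/\rho)^{6J}\le\delta/2.
$$
Since $\lambda_k(v)\ge cK^{-a}$, replacing $\lambda_k$ by $\hat\lambda_k$ and rounding a template changes each entry of its table by at most $CK^{2a}\delta^2\le\delta/2$. Hence $W^\circ$, rounded down, fits. By minimality, the selected template satisfies $\sum_ue_{z_0u}\ge0$.

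The same estimates and (3.4) show that
$$
f(x)=E_v(x)-E_{v'}(x)-E_v(x_{K+1})+E_{v'}(x_{K+1})
$$
satisfies $|f(x_k)|\le8\delta$ for $k\in\mathcal K$. Also $|f|\le8b$ on $|x|\le2x_0$. Let $f_0$ be the Lagrange interpolant of $f$ at these $J$ nodes, and put $\Pi(x)=\prod_{k\in\mathcal K}(x-x_k)$. Hermite's formula gives
$$
f(x)=f_0(x)+\frac{\Pi(x)}{2\pi i}\oint_{|y|=2x_0}\frac{f(y)}{\Pi(y)(y-x)}\,dy.
$$
By A.3 and $J\le K$, the nodes are at most $MK^{-a}$ and are separated by at least $K^{-3a}$. The coefficients of $f_0$ are therefore at most $8\delta J2^JK^{3aJ}$ in absolute value. Up to order $R$, those of the integral are at most $C^J$, and those of $\Pi$ are at most $2^J(MK^{-a})^{J-R}$. Since $R\le J/4$, for $l\le R$ we obtain
$$
|[x^l]f|\le C^JK^{-2aJ}+C^JK^{-3aJ/4}\le K^{-J/4}=\theta_q.
$$
This is (B.4). Finally, $\lambda_u(x)=x+O(x^2)$ gives $[x]E_v=\sum_ue_{vu}$. Taking $l=1$ and $v'=z_0$ in (B.4) proves (B.5). ∎

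### B.5 A Small-Ball Bound

Call a pendant edge *false* if it is not an edge of $G$. On a false edge, $e_{vu}\le-w_0^2$.

**Lemma B.2.** *Fix a good triple, a template $U$, a set $S\subset Q$ of size $m\ge1$ and a number $0<\gamma\le w_0^2$, none depending on $d$. Suppose that every false edge has its inner end in $S$. Suppose also that each $v\in S$ has a neighbor $u(v)$ in $\bar G$ with $|e_{vu(v)}|\ge\gamma$. If $\zeta>0$ and $\kappa=2M\zeta/(\gamma w_0^{2r})\le1$, then*
$$
\Pr\big\{|[x^l](E_v-E_{v'})|\le\zeta\text{ for all }v,v'\in S\cup Z,\ 1\le l\le R\big\}\le\kappa^{cmr}.
$$

*Proof.* We construct order $m$ paths of length $r$ whose location effects enter the coefficients in a triangular way.

*Step 1: ascending paths.* In each zone, let the height $h(y)$ be the distance from $y$ to the center. A long-range edge is a bridge, so the heights of its ends differ by one. Its *far side* is the component that does not contain the center once the edge is removed. Every geodesic from the center to the far side passes through the higher end.

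Each location $y$ with $h(y)<g$ has a strong edge to height $h(y)+1$. Indeed, $y$ has a long-range edge. If that edge descends, then all other edges at $y$ ascend, and one of them is strong.

For such a location $u$, define its *shadow* as follows. If $u$ has a descending long-range edge, take the far side of that edge and remove $u$. Otherwise take the far side of a chosen ascending long-range edge at $u$. In both cases, $u$ separates the shadow from the rest of the zone, and all points of the shadow are higher than $u$. If $h(u)+2r\le g$, there is an ascending path $u,y_1,\dots,y_r$ of strong edges with all $y_s$ in the shadow.

Suppose that a set $T$ has no point in this shadow of height at most $h(u)+2r$. Then
$$
\operatorname{dist}(y_s,u)=s,\qquad
\operatorname{dist}(y_s,u')>s\quad\text{for all }u'\in T\setminus\{u\}.\tag{B.6}
$$
The first statement follows from the heights. For the second, a path of length at most $s$ from $y_s$ stays in the zone, at heights at most $h(u)+2s$. Unless it ends at $u$, it stays in the shadow.

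*Step 2: choosing starting points.* A *branch* is the far side of a long-range edge at some $o\in Q^+$. We call $o$ its root and the other end of the edge its entrance. The branches are disjoint from each other and from $Q^+$.

Assign a branch to each $v\in S$. If $\{v,u(v)\}$ is long-range, use the branch with entrance $u(v)$. Otherwise $u(v)\in Q^+$, and we use any branch rooted at $u(v)$. A branch can be assigned only to its root or to an $H$-neighbor of its root. So at least $m/(\Delta+1)$ branches are assigned.

Let $F$ be the set of outer ends of false edges, so that $|F|\le\Delta m$. Discard the branches that contain more than $M_1$ points of $F$. At least $m/\{2(\Delta+1)\}$ assigned branches remain. For each of them, with root $o$ and assigned to $v$, choose a pair as follows.

- If the branch has no point of $F$ of height at most $h(o)+2r+1$, choose $(v,u(v))$. When $u(v)=o$, use this branch as its shadow.
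- Otherwise let $u$ be a lowest point of $F$ in the branch such that the branch has no point of $F$ with height in $(h(u),h(u)+2r]$. Choose $(v',u)$, where $v'\in S$ is the inner end of the false edge at $u$.

Every chosen pair $(v,u)$ has $v\in S$ and $|e_{vu}|\ge\gamma$. Also $h(u)\le h(o)+1+2rM_1\le g-2r$. The shadow of $u$ lies in the branch and has no point of $F$ of height at most $h(u)+2r$.

*Step 3: thinning.* The union of $\bar G$ and the support of $U$ has maximum degree at most $2\Delta$. Each $u$ occurs in at most $\Delta$ pairs. A greedy selection therefore keeps a constant fraction of the pairs, with the points $u$ at mutual distances at least three in this union.

Each $u$ is equal or $\bar G$-adjacent to at most one center, and is joined by a pendant edge to at most one center. Hence some center $z^*$ is neither equal nor adjacent to $u$ for at least a third of the remaining pairs. Keep those pairs, and call them $(v_i,u_i)$, $1\le i\le m'$. Then $m'\ge cm$, no $u_i$ belongs to $\{v_1,\dots,v_{m'},z^*\}$, and
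$$
|e_{v_iu_i}|\ge\gamma,\qquad e_{v_iu_{i'}}=0\ \ (i'\ne i),\qquad e_{z^*u_i}=0.\tag{B.7}
$$

Let $T$ consist of $Q^+$ and all neighbors of $v_1,\dots,v_{m'},z^*$ in $W^\circ$ or $U$. Each point of $T$ lies in $Q^+$, lies in $F$, or is the entrance of a branch rooted at one of $v_1,\dots,v_{m'},z^*$. An entrance can lie in the shadow of $u_i$ only if its root is $u_i$, which we have excluded. Step 1 therefore gives paths $u_i,y_{i1},\dots,y_{ir}$ that satisfy (B.6). The points $y_{is}$ are distinct, because each determines its nearest point $u_i$ in $T$ and the distance $s$.

*Step 4: triangularity.* Define the polynomials in $d$
$$
\xi_{is}=[x^{2s+2}](E_{v_i}-E_{z^*}),\qquad 1\le i\le m',\quad 1\le s\le r.
$$
Pendant edges lie on no cycle of a template. By Lemma 3.2(b), for $v\in\{v_1,\dots,v_{m'},z^*\}$, the function $E_v$ involves only the $\lambda_u(x)$ with $u\in T$. Its partial derivative with respect to $\lambda_u$ is $e_{vu}+O(x)$. Moreover,
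$$
\frac{\partial\lambda_u(x)}{\partial d_y}=-x^2\big[\{(I+xL)^{-1}\}_{uy}\big]^2.
$$
If $\operatorname{dist}(u,y)\ge s$, the entry in square brackets is $x^s(W^s)_{uy}+O(x^{s+1})$, and its leading term vanishes if the distance exceeds $s$. The chain rule, (B.6) and (B.7) now give
$$
\frac{\partial(E_{v_i}-E_{z^*})}{\partial d_{y_{i's}}}
=-\mathbf 1\{i=i'\}\,e_{v_iu_i}\{(W^s)_{u_iy_{is}}\}^2x^{2s+2}+O(x^{2s+3}).
$$
Thus $\xi_{is}$ does not depend on $d_{y_{i's'}}$ if $s'>s$, or if $s'=s$ and $i'\ne i$. It is affine in $d_{y_{is}}$. Since $W$ is nonnegative and the path is strong, the slope has absolute value at least $\gamma w_0^{2r}$.

Condition on the effects off the paths, and reveal the $d_{y_{is}}$ in order of increasing $s$. By A.2, each condition $|\xi_{is}|\le\zeta$ has conditional probability at most $\kappa$. There are $m'r\ge cmr$ conditions. ∎

### B.6 Proofs of Theorem 3.1 and Corollary 3.1

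Fix a good triple. For a template $U$ and $v\in Q$, put $\eta_v=\max_u|U_{vu}-W^\circ_{vu}|$. We first prove the following claim.

> With probability at least $1-N^{-4}$ over $d$, every template that satisfies (B.4) and (B.5) has $\eta_{z_0}<\theta_0$.

*Choice of scale.* Let $U$ satisfy (B.5) and $\eta_{z_0}\ge\theta_0$. These two conditions do not involve $d$. The sets
$$
S_j=\{v\in Q_j:\eta_v\ge\theta_j\},\qquad 0\le j\le q,
$$
are nonempty and increasing. By A.1, $|S_q|\le3M(1+qR)^p<r^{q/2}$. So $|S_{j+1}|\le\sqrt r\,|S_j|$ for some $j<q$. Take the first such $j$, and write $S=S_j$, $m=|S|$ and $\theta=\theta_j$. Then $\theta_{j+1}=\theta^4\ge\theta_q$.

*A short description of $U$.* Define a template $\tilde U$ by three rules.

- On short-range edges that meet $S_{j+1}$, and on pendant edges at $S\cup Z$, round $U$ down to the grid of mesh $\theta^4$.
- On the other short-range edges, use $W^\circ$.
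- Delete the other pendant edges.

Write $\tilde e$ and $\tilde E$ for the corresponding quantities.

For given $j$ and $m$, we count the possible pairs $(S,\tilde U)$. The sets $S$ and $S_{j+1}$ have at most $(|Q|+1)^{2\sqrt r\,m}$ choices. The pendant edges have at most $(N+1)^{\Delta(m+3)}$ choices. There are at most $C\sqrt r\,m$ rounded weights, each with at most $C\theta^{-4}$ values. The number of pairs is therefore at most
$$
\exp\big[Cm\{\sqrt r\log(1/\theta)+\log N\}\big].\tag{B.8}
$$

*The description satisfies the hypotheses of Lemma B.2, with $\gamma=\theta^2/4$.* A center outside $S$ has $\eta_v<\theta\le w_0$, so it has no false edge. Hence all false edges of $\tilde U$ have their inner ends in $S$.

Now let $v\in S$. If $v$ has no false edge, then $\eta_v$ is attained at a neighbor $u$ in $\bar G$. There $|\tilde U_{vu}-W^\circ_{vu}|\ge\theta/2$, and nonnegativity gives $|\tilde e_{vu}|\ge\theta^2/4$. If $v$ has a false edge, that edge contributes at most $-w_0^2$ to the sum in (B.5). Only neighbors in $G$ can contribute positively, so one of them has $e_{vu}\ge(w_0^2-\theta_q)/\Delta\ge\theta^2$. Rounding down does not decrease this quantity.

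*The description inherits the small coefficients.* Let $v\in S\cup Z$. By Lemma 3.2(b), the coefficients of $\Sigma_v\{U,\lambda(x)\}$ up to order $R$ involve only the pendant edges at $v$ and the short-range edges inside $Q_{j+1}$. On these edges, $|U-\tilde U|\le\theta^4$. Change $U$ to $\tilde U$ on these edges alone, and apply Lemma 3.2(a) and Cauchy's estimate on $|x|=x_0$. The coefficients change by at most $C^r\theta^4$. Thus (B.4) implies
$$
|[x^l](\tilde E_v-\tilde E_{v'})|\le C^r\theta^4
\qquad(v,v'\in S\cup Z,\ 1\le l\le R).\tag{B.9}
$$

*Union bound.* Apply Lemma B.2 with $\zeta=C^r\theta^4$. Since $\theta\le K^{-r}$, we have $\kappa\le C^r\theta^2\le\theta$. For each fixed description, (B.9) therefore has probability at most $\theta^{cmr}$. By (B.8), for large $r_0$, the total probability for given $j$ and $m$ is at most
$$
\exp\{-\tfrac12cmr\log(1/\theta)+Cm\log N\}.
$$
Here $c$ and $C$ do not depend on $C_1$, and $r\log(1/\theta)\ge r^2\log K\ge C_1\log N$. For large $C_1$ the bound is at most $N^{-5m}$. Summing over $j<q$ and $m\ge1$ proves the claim.

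*Conclusion.* We have $\log(1/\delta)\le C(r\log r+r^{-1}\log N)$ and $\log\log N\le r^{-1}\log N$. So (3.5) and Lemma 3.1 give (3.1) with probability at least $1-1/N$. The claim holds for all good triples simultaneously with probability at least $1-1/N$. On both events, Lemma B.1 shows that every good triple selects a template with
$$
\max_u|U_{z_0u}-W_{z_0u}|<\theta_0=K^{-r}\le N^{-1/r}.
$$
A ball of radius $2g$ has at most $\Delta^{2g+1}\le N/20$ points. For regular $z_0$, at least $(0.8N)^2>N^2/2$ pairs $(z_1,z_2)$ therefore give a good triple, and the medians obey the same error bound. Since $N^{-1/r}<w_0/2$, thresholding finds the long-range neighbors exactly.

For the running time, note that $|Q^+|\le Cr^p$ and $\log(1/\delta)\le C\log N$. Each triple thus has $N^{O(r^p)}$ grid templates. The proof of Lemma B.1 is unaffected by an error $\delta^2$ in evaluating $\Sigma$, and $O\{\log(1/\delta)\}$ iterations of (3.2) reach this accuracy. This proves Theorem 3.1.

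For Corollary 3.1(a), take $r=\lceil(3C_1\log N/\log\log N)^{1/2}\rceil$. Then $N^{C_1/r^2}\le(\log N)^{1/3}\le J$, so $K=J$ and only indices $k\le2J$ are used. For (b), fix $r\ge\max(r_0,2C/\eta)$. In both parts we use that $g$-regularity implies regularity at every smaller radius. ∎

### B.7 Proofs of Theorem 3.2 and Corollary 3.2

We bound the information at one location by a covering argument in the manner of Yang and Barron (1999). The spectrum of $L$ lies in $[0,\beta]$, where $\beta=M+b$. Let $\nu$ be the spectral measure of $L$ at $z$. Then
$$
\lambda_k(z)=\int\frac{d\nu(y)}{\omega_k+y}=\frac1{\omega_k+\beta}\sum_{j\ge0}\mu_j\tau_k^j,
\qquad \tau_k=\frac{\beta}{\omega_k+\beta},\quad
\mu_j=\int(1-y/\beta)^j\,d\nu(y).
$$
Here $\mu_0=1$, $0\le\mu_j\le1$, $c\le\omega_k\lambda_k(z)\le1$ and $\tau_k\le\min(1-c,Ck^{-a})$.

Choose $\ell=\lceil C\log n/\log\log n\rceil$ so that $\tau_\ell^\ell\le1/n$. Partition the possible measures $\nu$ according to the values of $\mu_1,\dots,\mu_\ell$ and $\omega_1\lambda_1(z),\dots,\omega_\ell\lambda_\ell(z)$, each to precision $1/n$. There are at most $(n+1)^{2\ell}$ cells. Two eigenvalue sequences from the same cell satisfy
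$$
\Big|\frac{\lambda_k(z)}{\lambda_k'(z)}-1\Big|\le
\begin{cases}C/n,&k\le\ell,\\ C\tau_k(1/n+\tau_\ell^\ell),&k>\ell.\end{cases}
$$
These ratios are bounded above and below. The Kullback–Leibler divergence between the two laws of a complete curve is therefore at most $C\sum_k\{\lambda_k(z)/\lambda'_k(z)-1\}^2\le C\ell/n^2$.

Choose one representative from each nonempty cell. Compare the law of the sample at $z$ with the uniform mixture of the representatives' $n$-fold product laws. The mutual information between $\mathcal C$ and that sample is then at most $2\ell\log(n+1)+C\ell/n$. The samples are independent given $\mathcal C$, so the mutual information $\mathcal I$ between $\mathcal C$ and all the data satisfies
$$
\mathcal I\le CN(\log n)^2/\log\log n.
$$

Let $\mathcal E$ be the event in the theorem. Let $P_0$ be the law under which $\mathcal C$ and the data have their true marginals but are independent. Correct guesses at $\lceil N/4\rceil$ specified locations force at least that many specified edges into $\mathcal C$. By (B.1), for large $N$,
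$$
P_0(\mathcal E)\le2^N(4/N)^{N/4}\le\exp(-N\log N/8).
$$
The data-processing inequality gives $\Pr(\mathcal E)\log\{1/P_0(\mathcal E)\}\le\mathcal I+\log2$. This proves Theorem 3.2.

The upper bound in Corollary 3.2 is Corollary 3.1(a). For the lower bound, use the random network of Theorem 3.2, with independent samples across locations. Draw the $d_z$ independently and uniformly from $[\Delta w_1,\Delta w_1+1]$. The sparse observations can be simulated from complete curves, so the theorem applies conditionally on $d$.

By Lemma 2.1, an estimator that meets the definition of $n^*$ achieves $\mathcal E$ with probability at least $\frac12(1-10N^{-1/2})$. For $n=\lfloor\exp\{c\sqrt{\log N\log\log N}\}\rfloor$ and small $c$, Theorem 3.2 bounds this probability by $1/4$. An estimator may discard curves, so all smaller $n$ are excluded as well. ∎
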